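# ONE-PARAMETRIC SCHEMES FOR FINITE UNIONS OF CONVEX SETS: WHEN M-STATIONARY LIMITS CAN BE GUARANTEED

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Programs with disjunctive constraints are often solved through smooth programs depending on a parameter $\tau\downarrow0$. We determine the finite unions $D$ of closed convex sets for which some such scheme has only M-stationary limits, also under vanishing perturbations of the objective. Two classes of schemes are treated, both with arbitrarily many auxiliary variables and subject to compactness and approximation conditions. In the first, the constraints and a penalty term are independent of the objective, and approximate KKT points are computed. In the second, there is no penalty, and the constraints satisfy MFCQ and may depend continuously on the objective. In either class, a successful scheme exists if and only if $D$ is a union of closed convex sets whose normal cones are contained in the limiting normal cones of $D$. This fails for complementarity, vanishing and or-constraints. It holds for switching and cardinality constraints, but there a successful scheme without penalty needs a separate connected component for every maximal subspace. Finally, for every $D$ we construct a regularisation for which a curvature test yields M-stationary limits, under the basic constraint qualification and tolerances $o(\tau^2)$.

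**KEYWORDS:** disjunctive program, complementarity constraints, smoothing scheme, regularisation scheme, M-stationarity.

**MSC:** 90C30, 90C31, 90C33.

**RESUMEN**

Se caracterizan las uniones finitas $D$ de convexos cerrados que admiten un esquema paramétrico cuyos límites son M-estacionarios, incluso bajo perturbaciones del objetivo que tienden a cero. Bajo hipótesis de compacidad y aproximación, se estudian los esquemas independientes del objetivo, con puntos KKT aproximados, y los esquemas sin penalización que cumplen MFCQ y dependen continuamente del objetivo. En ambos casos, $D$ debe ser unión de convexos cerrados cuyos conos normales estén contenidos en los de $D$, y esta condición es suficiente.

**PALABRAS CLAVE:** programación disyuntiva, complementariedad, suavización, regularización, M-estacionariedad.

## 1. INTRODUCTION

A disjunctive program has the form

$$(\mathcal P):\quad \min f(x)\quad s.t.\quad F(x)\in D=D_1\cup\dots\cup D_J, \tag{1.1}$$

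where $f,F$ are $C^1$ and the pieces $D_j\subset\mathbb R^n$ are nonempty, closed and convex. A mathematical program with complementarity constraints (MPCC) is the case in which $D$ is a product of half-lines and copies of

$$L=\{(u,v)\mid u,v\ge0,\ uv=0\}.$$

A one-parametric scheme replaces $D$ by a set with a smooth description depending on $\tau>0$. For $L$, typical choices are

$$\{u,v\ge0,\ uv=\tau\},\qquad \{u,v\ge0,\ uv\le\tau\},\qquad\{u,v\ge-\tau,\ (u-\tau)(v-\tau)\le0\},$$

see [3], [21] and [9]. KKT points of the resulting programs are computed as $\tau\downarrow0$, and one hopes that their limits are M-stationary.

Bouza, Quintana and Still [2] compare seven schemes for MPCC. Four of them inherit the linear independence constraint qualification (LICQ), but their limits are in general only C-stationary. The two whose exact KKT points have M-stationary limits, those of [9] and [11], lose LICQ; see also [7]. Kanzow and Schwartz [12] showed that these two also lose M-stationarity when solved inexactly. The property has been recovered with a stronger notion of approximate solution [4], with subproblems that remain disjunctive [14], and with discontinuous equations [6]. Schemes for switching constraints are studied in [10].

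These works concern particular constructions. Two general theories are closer in spirit to ours. The critical point theory of [8] shows that C-stationary points govern the topology of the level sets of an MPCC. A scheme, however, need not preserve this topology. Levin, Kileel and Boumal [15] characterise the exact parametrisations by a manifold that map critical points to B-stationary points.

This paper answers the existence question behind the comparison in [2]: for which sets $D$ can a scheme guarantee M-stationarity? Call a closed convex subset of $D$ a *sheet* if all its normal vectors are limiting normals of $D$. We prove that **a scheme with this guarantee exists if and only if $D$ is a union of sheets** (Theorem 4.1). The guarantee is required to withstand vanishing perturbations of the objective. The result holds for two classes of schemes, whose compactness and approximation conditions are given in Section 2:

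- schemes independent of the objective, possibly penalised and without any constraint qualification, for which approximate KKT points are accepted;
- schemes without penalty which satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) and may depend continuously on the objective.

In both classes, any number of auxiliary variables is allowed. The feasible sets need not contain $D$ or resemble it topologically.

Section 2 contains the definitions. Section 3 shows that there are at most $J$ explicit candidates for a sheet, and decides the standard examples. Section 4 proves the characterisation and a lower bound on the number of connected components of a successful scheme. Section 5 shows that auxiliary variables combined with second order information overcome the obstruction. Two technical proofs are given in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $B_\delta(x)$ for the open ball, $d(x,A)$ for the distance to a set, and $\operatorname{ri}$, $\operatorname{aff}$ for relative interior and affine hull. Points of the lifted space are written $\omega=(x,y)$, and $x$ is called the projection of $\omega$.

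## 2. PRELIMINARIES

A scheme is applied to (1.1) by substituting $F(x)$ for its argument. In particular it has to work when $F$ is the identity, and we consider this case until Section 5.

### 2.1. Disjunctive programs

The regular normal cone at $x\in D$ is $\hat N_D(x)=\bigcap_{j:\,x\in D_j}N_{D_j}(x)$, where $N_{D_j}$ is the normal cone of convex analysis. The graph of the limiting normal cone $N_D$ is the closure of the graph of $\hat N_D$. The limiting normal cone of a product is the product of the limiting normal cones [20, Proposition 6.41]. A point $x\in D$ is **M-stationary** for $f$ if $-\nabla f(x)\in N_D(x)$.

Let $\mathcal F$ be the set of strongly convex $C^\infty$ functions on $\mathbb R^n$. A *polytope of objectives* is the convex hull $\Theta$ of finitely many elements of $\mathcal F$. The minimiser of $f\in\mathcal F$ on $D_j$ is denoted by $p_j(f)$. It depends continuously on $f\in\Theta$. For

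$$f_q(x)=\tfrac12\|x\|^2-q^Tx,$$

the point $p_j(q):=p_j(f_q)$ is the nearest point of $D_j$ to $q$.

The graph of $N_D$ lies in the union of the graphs of the $N_{D_j}$. Hence every M-stationary point of $f\in\mathcal F$ is one of $p_1(f),\dots,p_J(f)$.

**Definition 2.1.** *A function $f\in\mathcal F$ is generic if each of its M-stationary points minimises $f$ on every piece containing that point.*

The M-stationary points of a generic function are strict local minimisers on $D$.

**Lemma 2.1.** *Let $A$ be symmetric and positive definite. Then $\frac12x^TAx-q^Tx$ is generic for all $q$ in an open dense set.*

*Proof:* Let $a_j(q)$ be the minimiser of this function on $D_j$, and put

$$E_i=\{q\mid \text{for all } j,\ a_i(q)\notin D_j\ \text{ or }\ a_i(q)=a_j(q)\}.$$

This is a finite Boolean combination of open sets, so its boundary is closed and nowhere dense. Take $q$ outside all these boundaries, and let $x$ be M-stationary.

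There are $x_k\to x$ and $v_k\in\hat N_D(x_k)$ with $q_k:=Ax_k+v_k\to q$. We may assume that all $x_k$ lie in one piece $D_i$. Then $x_k=a_i(q_k)$ and $q_k\in E_i$. Therefore $x=a_i(q)$ and $q\in E_i$, which is the claim. □

### 2.2. One-parametric schemes

For $\tau\in(0,1]$ we consider programs

$$(\mathcal S_\tau):\quad\min f(x)+\pi_\tau(x,y)\quad s.t.\quad (x,y)\in Z_\tau=\{(x,y)\mid G_\tau(x,y)\le0,\ H_\tau(x,y)=0\},$$

where $\pi_\tau,G_\tau,H_\tau$ are $C^1$. The dimension of $y$, which may be zero, and the number of constraints are finite and depend only on $\tau$. No continuity in $\tau$ is assumed.

**Definition 2.2. (Fixed scheme)** *The family $(\mathcal S_\tau)$ is a fixed scheme for $D$ if $\pi_\tau,G_\tau,H_\tau$ do not depend on $f$ and the following hold.*

- (F1) *$\pi_\tau\ge0$ on $Z_\tau$, and $\{(x,y)\in Z_\tau\mid\|x\|\le R,\ \pi_\tau\le R\}$ is compact for all $R$.*
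- (F2) *If $\tau_k\to0$, $(x_k,y_k)\in Z_{\tau_k}$, $x_k\to x$ and $\pi_{\tau_k}(x_k,y_k)$ is bounded, then $x\in D$.*
- (F3) *For each $x\in D$ there are $(x_\tau,y_\tau)\in Z_\tau$ with $x_\tau\to x$ and $\pi_\tau(x_\tau,y_\tau)\to0$ as $\tau\to0$.*

The seven schemes of [2] are fixed schemes with neither $y$ nor $\pi_\tau$.

**Definition 2.3. (Adaptive scheme)** *The family is an adaptive scheme for $D$ if $\pi_\tau=0$, the set $Z_\tau=Z_\tau(f)$ may depend on $f\in\mathcal F$, and the following hold for every polytope $\Theta$.*

- (A1) *For each $R$ and all small $\tau$, the functions $G_\tau,H_\tau$ and their gradients in $(x,y)$ are continuous in $(f,x,y)$ for $f\in\Theta$. Moreover, $\{(f,x,y)\mid f\in\Theta,\ \|x\|\le R,\ (x,y)\in Z_\tau(f)\}$ is compact, and MFCQ with respect to $(x,y)$ holds at each of its points.*
- (A2) *If $\tau_k\to0$, $f_k\in\Theta$, $(x_k,y_k)\in Z_{\tau_k}(f_k)$ and $x_k\to x$, then $x\in D$.*
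- (A3) *If $x$ is the unique global minimiser of $f\in\Theta$ on $D$, there are $(x_\tau,y_\tau)\in Z_\tau(f)$ with $x_\tau\to x$.*

Following [1], a feasible point $\omega=(x,y)$ is an **approximate KKT point** of $(\mathcal S_\tau)$ if there are $\omega^\nu\to\omega$, $\lambda^\nu\ge0$ and $\mu^\nu$ such that

$$\nabla\big(f+\pi_\tau+(\lambda^\nu)^TG_\tau+(\mu^\nu)^TH_\tau\big)(\omega^\nu)\to0,\qquad \lambda_i^\nu G_{\tau,i}(\omega^\nu)\to0,\qquad\mu_i^\nu H_{\tau,i}(\omega^\nu)\to0 .$$

For given constraints, this depends on $f$ only through $\nabla f(x)$. Under MFCQ the multipliers are bounded, so these points are exactly the KKT points. In general, every neighbourhood of such a point contains $\varepsilon$-stationary points in the sense of [12], for every $\varepsilon>0$. So no positive tolerance excludes them.

**Definition 2.4.** *A scheme guarantees M-stationarity if the following holds for every polytope $\Theta$. Let $\tau_k\to0$ and $f_k\to f$ in $\Theta$. Let $(x_k,y_k)$ be approximate KKT points of $(\mathcal S_{\tau_k})$ for $f_k$, with $\pi_{\tau_k}(x_k,y_k)$ bounded and $x_k\to x$. Then $x$ is M-stationary for $f$.*

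**Remark 2.1.** For fixed schemes, a failure of this guarantee can be exhibited with a single objective and one more variable. Given vectors $w_k\to w$, pass to a subsequence with $\|w_k-w\|\le2^{-k^2}$. Let $\vartheta\ge0$ be smooth, equal to $1$ near $1$ and supported in $(3/4,3/2)$. Then

$$\zeta(\xi)=w+\sum_k\vartheta(2^k\xi)(w_k-w)\tag{2.1}$$

is $C^\infty$, equals $w_k$ near $2^{-k}$, and satisfies $\zeta(0)=w$, $\zeta'(0)=0$.

Suppose that Definition 2.4 is violated, and take $w_k=\nabla f_k(x_k)$. For the objective $\zeta(\xi)^Tx$, with $\xi$ free, the points $(x_k,2^{-k},y_k)$ are approximate KKT points, and the limit $(x,0)$ is not M-stationary. For adaptive schemes, stability under $f_k\to f$ is part of our hypothesis.

## 3. THE SHEETS OF THE FEASIBLE SET

**Definition 3.1.** *A sheet of $D$ is a nonempty closed convex set $C\subset D$ such that $N_C(x)\subset N_D(x)$ for all $x\in C$.*

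Sheets correspond to continuous choices of an M-stationary point. The next lemma is related to the Bunt–Motzkin theorem on sets with unique nearest points.

**Lemma 3.1.** *A map $\sigma:\mathbb R^n\to D$ is continuous and satisfies $q-\sigma(q)\in N_D(\sigma(q))$ for all $q$ if and only if it is the nearest point map of a sheet.*

*Proof:* The "if" part is immediate. Conversely, we have $\sigma(q)\in\{p_1(q),\dots,p_J(q)\}$. By continuity, if $q'$ is close to $q$ and $\sigma(q')=p_j(q')$, then also $\sigma(q)=p_j(q)$. This has two consequences.

First, each $2p_j-I$ is nonexpansive. So $T=2\sigma-I$ satisfies $\|T(q')-T(q)\|\le\|q'-q\|$ for $q'$ near $q$. Arguing along segments, $T$ is nonexpansive. Its fixed point set $C=\{w\mid\sigma(w)=w\}$ is therefore closed and convex. For $w\in C$, the inequality $\|T(q)-w\|\le\|q-w\|$ reads

$$(q-\sigma(q))^T(w-\sigma(q))\le0. \tag{3.1}$$

Second, $\frac12d(q,D_j)^2$ has gradient $q-p_j(q)$. So $e(q)=\frac12\|q-\sigma(q)\|^2$ is differentiable, with Lipschitz gradient $q-\sigma(q)$, and $\|\nabla e\|^2=2e$.

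Along the negative gradient flow of $e$ starting at $q$, the speed at time $t$ is thus $\exp(-t)\|q-\sigma(q)\|$. The trajectory converges to some $w\in C$ with $\|q-w\|\le\|q-\sigma(q)\|$. By (3.1),

$$\|q-w\|^2\ge\|q-\sigma(q)\|^2+\|\sigma(q)-w\|^2 .$$

Hence $\sigma(q)=w\in C$, and (3.1) shows that $\sigma$ is the nearest point map of $C$. Finally, if $v\in N_C(x)$, then $\sigma(x+v)=x$, and so $v\in N_D(x)$. □

**Corollary 3.1.** *A product $D'\times D''$ is a union of sheets if and only if both factors are.*

*Proof:* Products of sheets are sheets. Conversely, let $\sigma$ be the nearest point map of a sheet through $(x',x'')$. The first component of $\sigma(\cdot,x'')$ satisfies the conditions of Lemma 3.1 for $D'$ and fixes $x'$. □

Now we locate the sheets. Put $A_j=\operatorname{aff}D_j$, and consider the interior of $D\cap A_j$ relative to $A_j$. Let $C_j$ be the closure of the connected component of this interior that contains $\operatorname{ri}D_j$.

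**Theorem 3.1.** *Every sheet of $D$ is one of $C_1,\dots,C_J$.*

*Proof:* Let $C$ be a sheet with nearest point map $\sigma$. Put $A=\operatorname{aff}C$, and let $A^\perp$ be the space of vectors orthogonal to $A$. Finitely many closed pieces cover $C$, so some $D_j$ contains a nonempty set $U\subset\operatorname{ri}C$ that is open in $A$.

If $q\in U+A^\perp$ and $f_q$ is generic, then $\sigma(q)\in D_j$ is M-stationary, and so $\sigma(q)=p_j(q)$. By Lemma 2.1 and continuity, this holds on all of $U+A^\perp$. Thus $A^\perp\subset N_{D_j}(x)$ for $x\in U$. This gives $D_j\subset A$, and hence $A=A_j$.

Let $O$ be the interior of $D\cap A$ relative to $A$, and let $x\in C\setminus\operatorname{ri}C$. Choose a nonzero $v\in N_C(x)$ parallel to $A$, and $q_k\to x+v$ with $f_{q_k}$ generic. The point $\sigma(q_k)$ is a local minimiser of $f_{q_k}$ on $D$. For large $k$ the gradient at this point is not orthogonal to $A$, so $\sigma(q_k)\notin O$. In the limit, $x\notin O$.

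Therefore $\operatorname{ri}C$ is open and closed in $O$. It contains $U\subset\operatorname{ri}D_j$, so $C=C_j$. □

**Example 3.1.** The following sets are not unions of sheets.

- *Complementarity constraints,* $D=L$. The candidates are the two half-axes. At the origin they have the normals $(-1,1)$ and $(1,-1)$, respectively. But $N_L(0)$ consists of the nonpositive quadrant and the two axes.
- *Vanishing constraints,* $D=(\{0\}\times\mathbb R)\cup(\mathbb R_+\times\mathbb R_-)$. The only candidate containing $(1,-1)$ is the quadrant. It has the normal $(-1,1)$ at the origin, whereas every limiting normal of $D$ is parallel to an axis.
- *Or-constraints,* $D=\{u\le0\}\cup\{v\le0\}$. The only candidate is $D$ itself, which is not convex.

**Example 3.2.** A finite union of affine subspaces is a union of sheets. Indeed, each maximal subspace has a dense set of points near which it coincides with $D$, and the graph of $N_D$ is closed. This covers *switching constraints* $u_iv_i=0$ and *cardinality constraints* $|\{i\mid x_i\ne0\}|\le\kappa$.

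## 4. THE SET OF STATIONARY POINTS OF THE SCHEMES

**Theorem 4.1.** *For a finite union $D$ of nonempty closed convex sets, the following are equivalent.*

*(a) Some fixed scheme for $D$ guarantees M-stationarity.*

*(b) Some adaptive scheme for $D$ guarantees M-stationarity.*

*(c) $D$ is a union of sheets.*

*Proof that (c) implies (a) and (b):* By Theorem 3.1 there are finitely many sheets, say $C^1,\dots,C^s$. Let $\ell_1,\dots,\ell_s$ be the Lagrange polynomials for the nodes $1,\dots,s$. Take $\pi_\tau=0$, one auxiliary variable $y$, and the constraints

$$\prod_{j=1}^s(y-j)=0,\qquad\sum_{j=1}^s\ell_j(y)\,d(x,C^j)^2\le\tau^2 .$$

LICQ holds everywhere, and the scheme is both fixed and adaptive. At a KKT point with $y=j$, the vector $-\nabla f(x)$ is a nonnegative multiple of $x-p$, where $p$ is the nearest point of $C^j$. Thus $-\nabla f(x)\in N_{C^j}(p)\subset N_D(p)$ and $\|x-p\|\le\tau$. The guarantee follows because the graph of $N_D$ is closed. □

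The converse implications are proved in the next two subsections.

### 4.1. Case of fixed schemes

Assume that a fixed scheme guarantees M-stationarity, and let $\tau_k\to0$. The sets $Z_{\tau_k}$ may be very irregular, so we first replace them by functions.

**Lemma 4.1.** *There are sets $\Omega_k=\{\|x\|\le k,\ \|y\|\le R_k\}$ and $C^1$ functions $P_k$ with the following properties.*

*(i) $P_k\ge-1/k$ on $\Omega_k$, and $P_k>1$ at the points of $\Omega_k$ with $\|y\|=R_k$.*

*(ii) The points of $Z_{\tau_k}$ with $\|x\|\le k$ and $\pi_{\tau_k}\le1$ lie in $\Omega_k$, and $P_k=\pi_{\tau_k}$ at them.*

*(iii) Suppose that, along a subsequence, $\omega_k\in\Omega_k$, $P_k(\omega_k)\le1$ and $x_k\to x$. Then $x\in D$. If in addition $\nabla P_k(\omega_k)=(v_k,0)$ and $v_k\to v$, then $v\in N_D(x)$.*

The proof is in Appendix A.

A sequence $\omega_k\in\Omega_k$ is *admissible with limit $x$* if $x_k\to x$ and $P_k(\omega_k)\to0$. By (F3) and (ii), every point of $D$ is such a limit. Two admissible sequences are *linked in* $B\subset\mathbb R^n$ if, for large $k$, their terms are joined by paths in $\Omega_k$ which project into $B$ and on which the maximum of $P_k$ tends to $0$.

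The next lemma is a deformation argument of mountain pass type. Two functions are decreased simultaneously, in order to control $f$ and $P_k$ separately.

**Lemma 4.2.** *Let two admissible sequences with limits $x',x''$ be linked in a bounded set. If $f$ is generic and $\beta>\max\{f(x'),f(x'')\}$, then they are linked in $\{f\le\beta\}$.*

*Proof:* Let $b<\infty$ be the infimum of the levels $\beta$ for which they are linked in $\{f\le\beta\}$. Suppose that $b>\max\{f(x'),f(x'')\}$.

The finitely many M-stationary points $p$ with $f(p)=b$ are strict local minimisers. Surround them by disjoint closed balls $B_p$, not containing $x'$, with $f>b$ on $D\cap\partial B_p$. Choose $\gamma\in(0,1)$ such that:

- $f>b+3\gamma$ on each $D\cap\partial B_p$;
- $f(x'),f(x'')<b-3\gamma$;
- no M-stationary value other than $b$ lies in $[b-3\gamma,b+3\gamma]$.

Define the compact sets

$$K=\{f\le b+3\gamma\}\setminus\bigcup_p\operatorname{int}B_p,\qquad W_k=\{\omega\in\Omega_k\mid x\in K,\ P_k(\omega)\le1\},$$

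and $Y_k=\{\omega\in W_k\mid f(x)\ge b-3\gamma\}$. Let $M=\max_Kf-\min_Kf$, and fix $\alpha\in(0,1)$ with $\alpha M<\gamma/4$.

The set $K\cap\partial B_p$ misses $D$, and $K\cap\{f\ge b-3\gamma\}$ contains no M-stationary point. By Lemma 4.1(iii), the following hold for large $k$:

1. $K\subset B_k(0)$, and no point of $W_k$ projects into any $\partial B_p$.
2. $\nabla(P_k+\lambda f)\ne0$ on $Y_k$ for all $\lambda\in[\alpha,1]$.

By the second property, the segment joining the gradients of $P_k+\alpha f$ and $P_k+f$ misses the origin at each point of $Y_k$. Separation and a partition of unity give a smooth, compactly supported vector field along which both functions have derivative at most $-1$ on $Y_k$. Multiply it by $\chi(f(x))$, where $\chi\ge0$ is smooth, vanishes below $b-3\gamma$ and equals $1$ above $b-2\gamma$. Consider the resulting flow.

Take linking paths in $\{f\le b+\gamma\}$ on which $P_k\le e_k$, where $1/k\le e_k\to0$. Let $k$ be so large that $e_k<\gamma/4$. By the first property, the path lies in $W_k$.

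Consider a trajectory starting on the path. As long as it stays in $W_k$, both $P_k+\alpha f$ and $P_k+f$ are nonincreasing. Using $P_k\ge-1/k$, we get

$$P_k(\omega(t))\le e_k+\alpha M<\gamma/2,\qquad f(x(t'))<f(x(t))+\gamma\quad\text{for } t\le t'. \tag{4.1}$$

In particular $P_k<1$ and $f<b+2\gamma$ along the trajectory. By the first property and Lemma 4.1(i), such points of $W_k$ are interior points. So the trajectory never leaves $W_k$.

While $f\ge b-2\gamma$, the function $P_k+f$, which is bounded on $W_k$, decreases at rate at least $1$. Hence there is a time $T$ before which all these trajectories have visited $\{f<b-2\gamma\}$. By (4.1), at time $T$ they satisfy $f<b-\gamma$.

The endpoints of the path do not move. We thus obtain a path between them in $\{f\le b-\gamma\}$ on which $P_k\le e_k+\alpha M$. Letting $\alpha\to0$ sufficiently slowly with $k$, the sequences are linked in $\{f\le b-\gamma\}$. This contradicts the definition of $b$. □

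**Proposition 4.1.** *Let $(\omega_k)$ be admissible with limit $x_0$. After passing to a subsequence, there is a sheet containing the limit of every admissible sequence that is linked with $(\omega_k)$ in a bounded set. In particular, this sheet contains $x_0$.*

*Proof:* For integers $R>\|x_0\|$ and $j\ge1$, and large $k$, consider

$$\{\omega\in\Omega_k\mid\|x\|<R,\ P_k(\omega)<1/j\}.$$

This set is open by Lemma 4.1(i). Let $\Gamma_k(R,j)$ be its component containing $\omega_k$. Along a diagonal subsequence, the projections of $\Gamma_k(R,j)$ converge in Hausdorff distance to compact sets $C(R,j)\subset D$, for all $R,j$.

Put $C(R)=\bigcap_jC(R,j)$. By a diagonal choice, $x\in C(R)$ if and only if $x$ is the limit of an admissible sequence linked with $(\omega_k)$ in $B_R(0)$. Let $C$ be the closure of the increasing union $\bigcup_RC(R)$. We show that $C$ is a sheet.

*Convexity.* Let $x'\neq x''$ lie in $C(R)$, let $w$ lie strictly between them, and let $\delta\in(0,1)$. Some ellipsoid contains $[x',x'']$ in its interior and lies in the open $\delta$-neighbourhood of this segment. By Lemma 2.1 it can be taken as a level set of a generic quadratic function.

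By Lemma 4.2, the sequences with limits $x'$ and $x''$ are linked in this ellipsoid. The projected paths cross the hyperplane through $w$ orthogonal to the segment, and they do so within distance $\delta$ of $w$. For each $j$, the paths eventually lie in $\Gamma_k(R+2,j)$. Thus $d(w,C(R+2,j))\le\delta$ for all $j$ and $\delta$. Hence $w\in C(R+2)$, and $C$ is convex.

*Normal cones.* Let $x^*\in C$, $v\in N_C(x^*)$ and $\delta\in(0,1)$. Put

$$g(x)=-v^T(x-x^*)+\|x-x^*\|^2,$$

so that $g(x)\ge\|x-x^*\|^2$ on $C$. Choose $R>\|x^*\|+1$ and $w\in C(R)\cap B_\delta(x^*)$ with $g(w)<\delta^2/4$. By compactness there is $j$ such that $g>\delta^2/2$ on $C(R,j)\cap\partial B_\delta(x^*)$. Choose $\alpha>0$ so that the oscillation of $\alpha g$ on $\overline{B_\delta(x^*)}$ is less than $1/(2j)$.

Let $\hat\omega_k$ minimise $P_k+\alpha g$ on $\overline{\Gamma_k(R,j)}\cap\{\|x-x^*\|\le\delta\}$. Comparison with a linked admissible sequence with limit $w$ gives

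$$P_k(\hat\omega_k)\le\tfrac1{2j}+o(1),\qquad g(\hat x_k)\le g(w)+o(1).$$

The first inequality shows that $\hat\omega_k\in\Gamma_k(R,j)$ for large $k$. The second shows that an accumulation point $\hat x\in C(R,j)$ of $\hat x_k$ does not lie on $\partial B_\delta(x^*)$.

Along the corresponding subsequence, $\hat\omega_k$ is therefore an unconstrained local minimiser, and $\nabla P_k(\hat\omega_k)=(-\alpha\nabla g(\hat x_k),0)$. By Lemma 4.1(iii),

$$v-2(\hat x-x^*)\in N_D(\hat x).$$

Letting $\delta\to0$ gives $v\in N_D(x^*)$. □

Since $x_0\in D$ was arbitrary, (a) implies (c).

### 4.2. Case of adaptive schemes

Here a path that is feasible for one objective need not be feasible for another, so the preceding argument does not apply. Instead, we follow one connected component while the objective varies, and construct a map as in Lemma 3.1.

The following lemma is a componentwise form of the stability of feasible sets under MFCQ [5]. It is proved in Appendix B.

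**Lemma 4.3.** *Let $\Theta$ be a finite-dimensional compact convex set. Consider a system $G(\theta,\omega)\le0$, $H(\theta,\omega)=0$, $\theta\in\Theta$, where $G,H$ and their gradients in $\omega$ are continuous. Let $\mathcal Z$ be a compact, relatively open subset of its solution set, on which MFCQ holds with respect to $\omega$. Then each component of $\mathcal Z$ is open in $\mathcal Z$. Its fibre over every $\theta\in\Theta$ is nonempty and connected, and depends continuously on $\theta$ in Hausdorff distance.*

We shall use the following consequence of the dual form of MFCQ: at a feasible point that is not a KKT point for $f$, MFCQ is preserved when a constraint $f\le\beta$ is added.

*Proof that (b) implies (c):* Fix $x_0\in D$ and $\tau_k\to0$. By (A3), there are $\omega_k\in Z_{\tau_k}(f_{x_0})$ with $x_k\to x_0$.

A *frame* consists of a polytope $\Theta\ni f_{x_0}$ and a number $b>\max_{f\in\Theta}\max_jf(p_j(f))$. For a frame, put

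$$\mathcal Z_k=\{(f,\omega)\mid f\in\Theta,\ \omega\in Z_{\tau_k}(f),\ f(x)\le b\}.$$

By the guarantee and compactness, the KKT points in $\mathcal Z_k$ project to within $o(1)$ of $\{p_1(f),\dots,p_J(f)\}$, uniformly in $f\in\Theta$. For large $k$, none of them has $f(x)=b$. So Lemma 4.3 applies to $\mathcal Z_k$.

Let $W_k(f)$ be the fibre over $f$ of the component containing $(f_{x_0},\omega_k)$, and let $m_k(f)$ be the minimum of $f$ on $W_k(f)$. The minimisers are local minimisers on $Z_{\tau_k}(f)$, hence KKT points. Therefore

$$m_k\text{ is continuous on }\Theta,\qquad\max_{f\in\Theta}\,\min_j|m_k(f)-f(p_j(f))|\to0. \tag{4.2}$$

**Step 1: a component selects a single stationary point.** Let $f_q$ be generic. Let $h$ be smooth and constant near each $p_j(q)$, and suppose that $f^t=f_q+th\in\Theta$ for $t\in[0,1]$. The case $h=0$ is allowed. All $f^t$ have the same minimisers on the pieces and the same set $S$ of M-stationary points.

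Choose disjoint closed balls of radius $\delta$ around the points $p\in S$, on each of which $h$ is constant. For small $\delta$ there is $\gamma>0$ with $f_q>f_q(p)+2\gamma$ on $D\cap\partial B_\delta(p)$. By (A2) and the guarantee, the following hold for large $k$ and all $t$.

- Points of $Z_{\tau_k}(f^t)$ with $\|x-p\|=\delta$ satisfy $f^t(x)>f^t(p)+2\gamma$.
- Each KKT point in $W_k(f^t)$ satisfies $x\in B_\delta(p)$ and $f^t(x)<f^t(p)+\gamma$ for some $p\in S$. We call $p$ its *label*.

We claim that all these KKT points, for all $t$, have the same label.

First fix $t$, and put $W^\beta=W_k(f^t)\cap\{f^t\le\beta\}$. Suppose that the connected set $W^b$ carries two labels. Let $\beta^*$ be the infimum of the levels at which some component of $W^\beta$ carries two labels. Choose $\beta_1<\beta^*\le\beta_2\le b$ such that $\beta_2-\beta_1<\gamma$ and $W^{\beta_2}$ has such a component.

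Consider the points $p\in S$ with $f^t(p)+2\gamma\ge\beta_2$. For $\beta\le\beta_2$, the part of $W^\beta$ over $B_\delta(p)$ is open and closed in $W^\beta$, and carries only the label $p$. Remove all these parts, and call the remainder $U^\beta$. The component with two labels lies in $U^{\beta_2}$. Every KKT point of $U^{\beta_2}$ has value less than $\beta_2-\gamma<\beta_1$.

Consequently, Lemma 4.3 applies to the family $U^\beta$ with parameter $\beta\in[\beta_1,\beta_2]$. The two KKT points with different labels belong to every $U^\beta$ and lie in one component of $U^{\beta_2}$. By the lemma, they lie in one component of $U^{\beta_1}$. This contradicts $\beta_1<\beta^*$.

So each $t$ has exactly one label. The set of $t$ for which a minimiser on $W_k(f^t)$ projects into $\overline{B_\delta(p)}$ is closed, by continuity of $W_k$. These finitely many sets partition $[0,1]$, so only one of them is nonempty. This proves the claim.

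Denote the common label by $\sigma_k(q)$. It does not depend on $h$, as we see by taking $t=0$. For large $k$ it does not depend on the frame either, since any two frames are contained in a third and $W_k(f_q)$ increases with the frame.

By Lemma 2.1 there is a countable dense set $Q$ such that $f_q$ is generic for $q\in Q$. Along a diagonal subsequence, $\sigma_k(q)$ is eventually equal to a point $\sigma(q)$, for each $q\in Q$. For $h$ as above, we then have

$$m_k(f_q+h)\to(f_q+h)(\sigma(q)). \tag{4.3}$$

**Step 2: $\sigma$ extends continuously.** Let $q_0\in\mathbb R^n$ and $E=\{p_1(q_0),\dots,p_J(q_0)\}$. Choose a compactly supported smooth $h$, constant near each point of $E$, such that $\|\nabla^2h\|\le\frac12$ and $f_{q_0}+h$ takes distinct values at distinct points of $E$.

Let $U$ be a small closed cube centred at $q_0$. Then $h$ is constant near each $p_j(q)$ for $q\in U$, and the compact sets

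$$I_p=\{(f_q+h)(p_j(q))\mid q\in U,\ p_j(q_0)=p\},\qquad p\in E,$$

are pairwise disjoint. Take a frame containing $f_q$ and $f_q+h$ for all $q\in U$.

By (4.2) and the connectedness of $U$, for each large $k$ all values $m_k(f_q+h)$, $q\in U$, are close to one and the same $I_p$. By (4.3), this $p$ is eventually independent of $k$. Moreover, for each $q\in Q\cap U$ we have $\sigma(q)=p_j(q)$ for an index with $p_j(q_0)=p$. Hence

$$\|\sigma(q)-p\|\le\|q-q_0\|\qquad\text{for all }q\in Q\cap U.$$

Thus $\sigma$ has a limit along $Q$ at every point, and extends continuously to $\mathbb R^n$. The relation $q-\sigma(q)\in N_D(\sigma(q))$ passes to the limit. By Lemma 3.1, $\sigma$ is the nearest point map of a sheet.

**Step 3: the sheet contains $x_0$.** For $q$ in a small cube centred at $x_0$, the values $f_q(p_j(q))$ with $x_0\in D_j$ are close to $f_{x_0}(x_0)$. The other values exceed them by a fixed positive amount.

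Since $m_k(f_{x_0})\le f_{x_0}(x_k)\to f_{x_0}(x_0)$, (4.2) shows that $m_k(f_q)$ stays near the first group throughout the cube. By (4.3) with $h=0$, for $q\in Q$ in the cube we have $\sigma(q)=p_j(q)$ with $x_0\in D_j$. Letting $q\to x_0$ gives $\sigma(x_0)=x_0$. This completes the proof of Theorem 4.1. □

### 4.3. Consequences

Theorem 4.1, Corollary 3.1 and the examples of Section 3 give the following.

**Corollary 4.1.** *If $D$ has a complementarity, vanishing or or-constraint as a factor, then no fixed or adaptive scheme for $D$ guarantees M-stationarity. For finite unions of affine subspaces, schemes of both kinds with this guarantee exist.*

In particular, the loss of LICQ observed in [2] for the schemes of [9] and [11] cannot be repaired while keeping the guarantee. Neither auxiliary variables nor a continuous adaptation to the objective makes this possible.

When a successful scheme exists, it has to enumerate the alternatives.

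**Theorem 4.2.** *Let a fixed or adaptive scheme with $\pi_\tau=0$ guarantee M-stationarity. Let $x^1,\dots,x^s\in D$ be such that no segment joining two of them lies in $D$. Then, for each $f\in\mathcal F$ and each sufficiently large $b$, the set $\{(x,y)\in Z_\tau\mid f(x)\le b\}$ has at least $s$ connected components for all small $\tau$.*

*Proof:* Suppose that there are fewer than $s$ components along some $\tau_k\to0$.

For a fixed scheme, let $b>\max_if(x^i)$, and approximate the $x^i$ as in (F3). Along a subsequence, the approximations of two of them lie in the same component. By Lemma 4.1, for some fixed $R$ this component lies in the open set $\{\omega\in\Omega_k\mid\|x\|<R,\ P_k<1/k\}$. The two sequences are therefore linked in $B_R(0)$. By Proposition 4.1, their limits lie in a common sheet.

For an adaptive scheme, take a frame $(\Theta,b)$ containing $f$ and all $f_{x^i}$. By Lemma 4.3, $\mathcal Z_k$ has fewer than $s$ components. Along a subsequence, the starting points used in Subsection 4.2 for two of the $x^i$ lie in the same component, for this frame and all larger ones. They yield the same map $\sigma$, so these two points lie in a common sheet.

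In both cases the convexity of the sheet contradicts the choice of the $x^i$. □

So $m$ switching constraints require $2^m$ components, and a cardinality bound $\kappa$ in $\mathbb R^n$ requires $\binom n\kappa$. The scheme constructed after Theorem 4.1 attains these numbers.

**Remark 4.1.** Neither continuity nor MFCQ can be removed from (A1). Without continuity, one could take as feasible set a ball of radius $\tau$ around a global minimiser. Without MFCQ, one could impose $\Psi(x,-\nabla f(x))=0$, where $\Psi$ is a smooth function whose zero set is the graph of $N_D$.

The theorem also does not extend to arbitrary closed sets. A circle has no sheet, although its usual equation is a scheme with the guarantee.

## 5. A REGULARISATION WITH A CURVATURE TEST

We return to (1.1), and write $D=D^1\times\dots\times D^m$ and $F=(F_1,\dots,F_m)$. Each factor $D^i$ is a finite union of closed convex sets $D^i_j$, and $m=1$ is allowed. Let $\Delta^i$ be the unit simplex with one coordinate for each piece of $D^i$. Define

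$$\phi_i(z,y)=\sum_jy_j\,d(z,D^i_j)^2+\tau^3(1-\|y\|^2)-\tau^2,\qquad Z^i_\tau=\{(z,y)\mid y\in\Delta^i,\ \phi_i(z,y)\le0\},$$

and

$$(\mathcal R_\tau):\quad\min f(x)\quad s.t.\quad(F_i(x),y^i)\in Z^i_\tau,\quad i=1,\dots,m.$$

The function $\phi_i$ is $C^1$, and quadratic in $y$. A complementarity pair needs two weights.

The ingredients are classical. Simplex weights for disjunctions appear in [13], and concave terms that favour vertices in [17]. The passage from nearby normals to M-stationarity is the idea behind asymptotic stationarity [16].

Within a block, $p_j$ denotes the nearest point of $D_j^i$ to $z$, and $d_j=\|z-p_j\|$. Thus

$$\nabla_z\phi_i=2\sum_jy_j(z-p_j),\qquad\partial\phi_i/\partial y_j=d_j^2-2\tau^3y_j .$$

**Theorem 5.1.** *The projection of $Z^i_\tau$ is $\{z\mid d(z,D^i)\le\tau\}$, and $Z^i_\tau$ is connected if $D^i$ is. For each $R$ and all small $\tau$, LICQ holds at the points of $Z^i_\tau$ with $\|z\|\le R$. If $(\mathcal P)$ is an MPCC satisfying MPCC-LICQ at a feasible point $\bar x$, then LICQ holds for $(\mathcal R_\tau)$ whenever $x$ is near $\bar x$ and $\tau$ is small.*

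*Proof:* By concavity, $y$ can be moved to a vertex along a path on which $\phi_i$ does not increase. At the $j$-th vertex the constraint is $d_j\le\tau$, which defines a convex set. This gives the projection. Over a common point of two pieces, the edge joining their vertices is feasible. This gives connectedness.

The constraints of the simplex satisfy LICQ. So a linear dependence must involve an active $\phi_i$, and then $\partial\phi_i/\partial y_j$ is constant on the support of $y$. For $j$ in this support, the numbers $d_j^2$ differ by at most $2\tau^3$, and their weighted mean lies in $[\tau^2-\tau^3,\tau^2]$. Hence $0<d_j\le2\tau$ for small $\tau$.

By compactness, if $\|z\|\le R$ and $\tau$ is small, these pieces have a common point $w$. Convexity gives $(z-p_j)^T(z-w)\ge d_j^2>0$. Therefore $\nabla_z\phi_i\ne0$, which excludes a dependence in $Z^i_\tau$.

For an MPCC and $x$ near $\bar x$, these pieces all contain $F_i(\bar x)$. So the entries of $\nabla_z\phi_i$ that belong to functions inactive at $\bar x$ vanish. A dependence for $(\mathcal R_\tau)$ would thus give one among the gradients at $x$ of the functions active at $\bar x$. MPCC-LICQ excludes this. □

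We say that $(x,y)$, with $y^i\in\Delta^i$, is *$\varepsilon$-stationary and passes the curvature test* if there are $\eta_i\ge0$ such that

$$\Big\|\nabla f(x)+\sum_i\eta_iF_i'(x)^T\nabla_z\phi_i\Big\|\le\varepsilon, \tag{5.1}$$

$$\phi_i\le\varepsilon,\qquad\eta_i|\phi_i|\le\varepsilon,\qquad\eta_i\nabla_y\phi_i^T(y^i-y')\le\varepsilon\quad\text{for all }y'\in\Delta^i, \tag{5.2}$$

$$\eta_i\tau^3(1-\|y^i\|^2)^2\le\varepsilon. \tag{5.3}$$

Here $\phi_i$ is evaluated at $(F_i(x),y^i)$.

For $\varepsilon=0$, (5.1) and (5.2) are the KKT conditions, and (5.3) is the weak second order necessary condition restricted to the weights. Indeed, if $\eta_i>0$, a transfer between two positive weights is tangent to all active constraints, and the Lagrangean has negative curvature along it.

We use the basic constraint qualification

$$F'(\bar x)^T\lambda=0,\quad\lambda\in N_D(F(\bar x))\quad\Longrightarrow\quad\lambda=0. \tag{5.4}$$

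For an MPCC it follows from MPCC-MFCQ.

**Theorem 5.2.** *Let $\tau_k\to0$ and $\varepsilon_k=o(\tau_k^2)$. Let $(x_k,y_k)$ be $\varepsilon_k$-stationary for $(\mathcal R_{\tau_k})$ and pass the curvature test, and let $x_k\to\bar x$. Then $\bar x$ is feasible. If (5.4) holds, then $\bar x$ is M-stationary, that is, $-\nabla f(\bar x)\in F'(\bar x)^TN_D(F(\bar x))$.*

*Proof:* Fix a block, put $z=F_i(x_k)$ and $\lambda_i=\eta_i\nabla_z\phi_i$, and omit the index $k$. Write $\delta=d(z,D^i)$ and $a=\sum_jy_jd_j^2$. From (5.2) we get $\delta^2\le a\le\tau^2+\varepsilon$. This proves feasibility, and gives $\|\lambda_i\|\le2\eta_i\sqrt a=O(\eta_i\tau)$.

Along a subsequence, either $\eta_i\tau\to0$, and then $\lambda_i\to0$, or $\eta_i\tau$ is bounded away from zero. Consider the second case, in which $\varepsilon/\eta_i=o(\tau^3)$.

Complementarity gives $a=\tau^2+O(\tau^3)$. The last inequality in (5.2), applied to the vertex of a nearest piece, gives $a-\delta^2=O(\tau^3)$. By (5.3), $\|y\|\to1$. So we may assume that $y_j\to1$ for a fixed $j$. It follows that

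$$d_j^2-\delta^2=O(\tau^3),\qquad d_j/\tau\to1,\qquad\sum_{l\ne j}y_ld_l\le\sqrt{(1-y_j)a}=o(\tau).$$

Hence $\nabla_z\phi_i=2(z-p_j)+o(\tau)$.

Let $w$ minimise $\|w-z\|^2+\sqrt\tau\,\|w-p_j\|^2$ over $D^i$. Then $\sqrt\tau\,\|w-p_j\|^2\le d_j^2-\delta^2$, so $w-p_j=o(\tau)$. Moreover,

$$(z-w)+\sqrt\tau\,(p_j-w)\in N_{D^i}(w).$$

Dividing by $\tau$, we see that every accumulation point of $\lambda_i/\|\lambda_i\|$ lies in $N_{D^i}(F_i(\bar x))$.

Do this for all blocks, and put $\lambda=(\lambda_1,\dots,\lambda_m)$. Every accumulation point of $\lambda/\max\{1,\|\lambda\|\}$ lies in $N_D(F(\bar x))$. If $\lambda$ were unbounded, (5.1) would contradict (5.4). So $\lambda$ is bounded, and we pass to the limit in (5.1). □

Without auxiliary variables, even strict local minimisers of a regular fixed scheme do not give such a result, unless the scheme already has the guarantee.

**Proposition 5.1.** *Let a fixed scheme for $D$ have no auxiliary variables and satisfy MFCQ on each $Z_\tau$. Suppose that it does not guarantee M-stationarity, which is automatic if $D$ is not a union of sheets. Then there is a program with $C^\infty$ data, consisting of a constraint $F\in D$ and linear inequalities, with the following property. When the scheme is applied to $F\in D$, strict local minimisers converge, along some $\tau_k\to0$, to a point that satisfies (5.4) for the whole system and is not M-stationary.*

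*Proof:* There are KKT points $z_k\to\bar z\in D$ of the scheme, for objective gradients $c_k\to c$, with $-c\notin N_D(\bar z)$. Choose $\gamma>0$ such that $\|c+\lambda\|_1>\gamma$ for all $\lambda\in N_D(\bar z)$. Let $\zeta$ be given by (2.1) with $w_k=z_k$, and put

$$h(\xi)=\sum_k2^{-k^2}\vartheta(2^k\xi)(\xi-2^{-k})^2.$$

Consider

$$\min\ c^Tu+\gamma t+h(\xi)\quad s.t.\quad-t\le u_i\le t\ \ (i=1,\dots,n),\qquad u+\zeta(\xi)\in D .$$

For $z_k+u\in Z_{\tau_k}$, the KKT conditions give

$$c_k^Tu+\pi_{\tau_k}(z_k+u)-\pi_{\tau_k}(z_k)\ge-o(\|u\|).$$

So, for large $k$, at feasible points near $(u,t,\xi)=(0,0,2^{-k})$ the objective of the parametric problem increases by at least $\gamma t/2+h(\xi)$. Since $t\ge\|u\|_\infty$, this point is a strict local minimiser.

At the limit $(0,0,0)$, M-stationarity would require $\lambda\in N_D(\bar z)$ and $\mu^\pm\ge0$ with

$$c+\lambda+\mu^+-\mu^-=0,\qquad\sum_i(\mu_i^++\mu_i^-)=\gamma.$$

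This gives $\|c+\lambda\|_1\le\gamma$, a contradiction. With $c=0$ and $\gamma=0$, the same equations have only the zero solution, which is (5.4). □

## 6. CONCLUSIONS

For a finite union of closed convex sets, a fixed or adaptive scheme that guarantees M-stationarity exists exactly when the set is a union of sheets. This can be decided by examining one explicit candidate for each piece.

Complementarity, vanishing and or-constraints fail the criterion. So the conflict between regular subproblems and M-stationary limits, visible among the schemes compared in [2], persists throughout both classes. Switching and cardinality constraints satisfy the criterion, but a scheme without penalty must then split into one component for each maximal subspace.

The regularisation $(\mathcal R_\tau)$ avoids this splitting. It preserves connectedness, satisfies LICQ in the sense of Theorem 5.1, and has M-stationary limits under the basic constraint qualification, a curvature test and tolerances $o(\tau^2)$.

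Our results do not cover adaptive schemes with penalty terms, discontinuous adaptation rules, or unions of nonconvex pieces.

## A PROOF OF LEMMA 4.1

Fix $k$ and omit the index $\tau_k$. By (F1), we can choose $R_k>0$ so that the points described in (ii) satisfy $\|y\|<R_k$. For $\nu\in\mathbb N$, put

$$\psi_\nu(t)=\frac1\nu\log\big(1+\exp(\nu^2)\,t^2\big),\qquad P^\nu=\pi+\sum_i\psi_\nu(\max\{G_i,0\})+\sum_i\psi_\nu(H_i).$$

The function $P^\nu$ is $C^1$ and equals $\pi$ on $Z$. We have $\psi_\nu\ge0$ and $0\le t\psi_\nu'(t)\le2/\nu$. Moreover, $\psi_\nu\to\infty$ uniformly outside each neighbourhood of $0$.

Let $\omega^\nu\in\Omega_k$ satisfy $P^\nu(\omega^\nu)\le1$, and let $\omega^\nu\to\omega$ along a subsequence. Since $\pi$ is bounded on $\Omega_k$, we get

$$\omega\in Z,\qquad0\le\pi(\omega)\le\liminf P^\nu(\omega^\nu)\le1 .$$

In particular $\|y\|<R_k$.

Suppose in addition that $\nabla P^\nu(\omega^\nu)=(v^\nu,0)$ and $v^\nu\to v$. Put

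$$\lambda_i^\nu=\psi_\nu'(\max\{G_i(\omega^\nu),0\}),\qquad\mu_i^\nu=\psi_\nu'(H_i(\omega^\nu)).$$

The complementarity products are at most $2/\nu$ in absolute value. Since $\nabla f_{x+v}(x)=-v$, the point $\omega$ is an approximate KKT point for $f_{x+v}$.

By compactness, the following therefore hold for large $\nu$.

- $P^\nu$ satisfies (i) and (ii).
- Every $\omega\in\Omega_k$ with $P^\nu(\omega)\le1$ is within $1/k$ of a point of $Z$ with $\pi\le1$.
- If moreover $\nabla P^\nu(\omega)=(v,0)$ with $\|v\|\le k$, then $(\omega,v)$ is within $1/k$ of a pair $(\tilde\omega,\tilde v)$ such that $\pi(\tilde\omega)\le1$ and $\tilde\omega$ is an approximate KKT point for $f_{\tilde x+\tilde v}$.

Take $P_k=P^\nu$ for such a $\nu$. The first assertion of (iii) follows from (F2). The second follows from Definition 2.4, because the functions $f_q$ with $q$ in a cube form a polytope. □

## B PROOF OF LEMMA 4.3

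Let $Z(\theta)$ be the fibre of $\mathcal Z$ over $\theta$. We use Robinson's stability theorem ([18]; see also [19, Theorem 2.87]). Since $\mathcal Z$ is open in the solution set, it gives, for each $(\theta_0,\omega_0)\in\mathcal Z$, a constant $\kappa>0$ and a neighbourhood on which

$$d(\omega,Z(\theta))\le\kappa\big(\|\max\{G(\theta,\omega),0\}\|+\|H(\theta,\omega)\|\big). \tag{B1}$$

Thus $Z$ is lower semicontinuous. It is upper semicontinuous by compactness. As $\Theta$ is connected, either $\mathcal Z$ is empty, or all fibres are nonempty and $Z$ is Hausdorff continuous.

Let $\theta$ be near $\theta_0$, and let $\omega,\omega'\in Z(\theta)$ be near $\omega_0$. By continuity of the gradients, the right-hand side of (B1) at their midpoint is at most $\frac14\|\omega-\omega'\|$. So $Z(\theta)$ contains a point within $\frac34\|\omega-\omega'\|$ of both.

Repeat this construction on consecutive points. All new points stay within $3\|\omega-\omega'\|$ of $\omega$, and the gaps decrease geometrically. In the limit we obtain a continuous path in $Z(\theta)$ from $\omega$ to $\omega'$. By compactness of $\mathcal Z$, there is $r>0$ such that any two points of a fibre at distance at most $r$ lie in the same component of that fibre.

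Hence $Z(\theta_0)$ has finitely many components, more than $r$ apart. For $\theta$ near $\theta_0$, the Hausdorff distance between $Z(\theta)$ and $Z(\theta_0)$ is less than $r/4$. So $Z(\theta)$ splits into separated nonempty parts, one near each component of $Z(\theta_0)$, and these parts depend continuously on $\theta$.

Each part is connected. Indeed, a chain with steps at most $r/4$ in a component of $Z(\theta_0)$ yields a chain with steps at most $3r/4$ in the corresponding part.

The components of the fibres therefore form a finite covering space of $\Theta$. Since $\Theta$ is convex, this covering is trivial. Thus $\mathcal Z$ is a finite disjoint union of open and closed sets whose fibres are nonempty, connected and continuous in $\theta$. Each of these sets is connected, because $\Theta$ is. They are the components of $\mathcal Z$. □
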